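# Fuzzy Basis Functions, Shared Denominators, and the Number of Rules Needed to Match a Neural Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Stone–Weierstrass proof that fuzzy systems are universal approximators multiplies the numbers of rules whenever it adds two systems. This paper studies how much of that growth is necessary for product inference on an $n$-dimensional cube. For fixed $n$ and bounded consequents, and up to logarithms, Gaussian rules with common widths need $\epsilon^{-n}$ rules to approximate Barron's class to accuracy $\epsilon$. We show that rule-dependent widths essentially halve the dimension: $\epsilon^{-\lceil n/2\rceil-3}$ axis-parallel rules suffice. The resulting basis functions are convex fuzzy sets, and among Gaussian systems with this property the exponent cannot be less than $n/2$. Without convexity, we prove a weaker exponent of order $\sqrt n$ for large $n$. We then allow arbitrary membership functions and let $n$ grow. For small $\epsilon$, for $\epsilon^{-6}\le n\le e^{1/\epsilon}$, and for consequents bounded by $B\in[1,e^{c/\epsilon}]$, the logarithm of the number of rules needed for uniform approximation of Barron's class has the exact order $1/(\epsilon^2\log(B/\epsilon))$. For $B\ge e^{C/\epsilon}$, polynomially many rules suffice.**

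## I. Introduction

Wang and Mendel [1] wrote a fuzzy system as a linear combination of fuzzy basis functions (FBF's) and proved that such combinations are universal approximators. They observed that an FBF can resemble either a Gaussian or a sigmoid, suggested that FBF's may have the strengths of both, and proposed a rigorous study of the matter.

The main strength of sigmoidal networks was identified a year later by Barron [2]. A function whose Fourier transform has a bounded first absolute moment can be approximated to root-mean-square error $\epsilon$ by $O(\epsilon^{-2})$ neurons, in any dimension $n$. In the uniform norm, a number polynomial in $n$ and $1/\epsilon$ suffices [3]. These results rest on the fact that the sizes of networks add when the networks are added. In [1], by contrast, the sum of fuzzy systems with $M_1$ and $M_2$ rules is brought over a common denominator and has $M_1M_2$ rules. We ask how many rules a fuzzy system really needs to do the work of a network.

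Standard upper bounds use a grid of rules [4], [5], or one rule for every sign pattern of the hidden layer [6]. Lower bounds are harder because the denominator can be adapted to the target. The closest result we know is due to Usami *et al.* [7]. In our terms, it says that a sum of $n$ coordinate sigmoids needs $2^n$ Gaussian rules *with common widths*, either for exact representation or for approximation on all of $R^n$. It gives no approximation bound on a compact set. Montúfar and Morton [8] give related exponential bounds for exact representation by mixtures of product distributions.

Our results concern approximation on a cube, with membership functions that vary from rule to rule. There are two main findings.

The first is that one denominator can be shared by infinitely many rule bases, and systems that share a denominator add without multiplying their rules. With bounded consequents, this lowers the exponent of $1/\epsilon$ from $n$ to $n/2+O(1)$. We prove that this is optimal for Gaussian systems whose FBF's are convex fuzzy sets.

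The second is that, in high dimension, no choice of membership functions gives a product-inference system the uniform approximation rate of a network, unless its consequents are exponentially large in $1/\epsilon$. We determine the trade-off between the number of rules and the size of the consequents, up to constants in the exponent.

Section II gives the definitions and the results for convex FBF's. Section III presents the design procedure. Section IV removes the restrictions on shape, and Section V draws conclusions. The proofs are collected in the Appendix.

## II. Rule Complexity of Fuzzy Basis Function Expansions

Let $U=[-1,1]^n$ with $n\ge2$. We write $|K|$ for the volume of a set $K$. Throughout, $0<\epsilon<1/2$ and $B\ge1$.

*Definition 1:* A *fuzzy system* with $M$ rules is a function

$$f(x)=\sum_{j=1}^M\theta_jp_j(x),\qquad p_j=\frac{\mu_j}{\mu_1+\cdots+\mu_M},\qquad \mu_j(x)=\prod_{i=1}^n\mu_{ji}(x_i),\tag{1}$$

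where the membership functions $\mu_{ji}$ take values in $[0,1]$ and the denominator is positive on $U$. The $p_j$ are its *FBF's*. The system is *$B$-bounded* if all consequents satisfy $|\theta_j|\le B$. It is *Gaussian* if, as in [1],

$$\mu_{ji}(x_i)=a_i^j\exp\Big[-\frac12\Big(\frac{x_i-\bar x_i^j}{\sigma_i^j}\Big)^2\Big],\qquad 0<a_i^j\le1.\tag{2}$$

A Gaussian system has *common widths* if $\sigma_i^j$ does not depend on $j$.

Call a polynomial of degree at most two *separable* if it has no term $x_ix_{i'}$ with $i\ne i'$. Any finite family $\mu_j=e^{q_j}$ with separable $q_j$ defines a Gaussian system. Indeed, multiplying every $\mu_j$ by $\delta e^{-\lambda|x|^2}$, with $\lambda$ large and $\delta$ small, produces the form (2) and leaves the FBF's unchanged.

*Definition 2:* A fuzzy system is *convex* if each FBF is a convex fuzzy set in Zadeh's sense [9], that is, if every set $\{x\in U:p_j(x)\ge\lambda\}$ is convex.

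The bell shapes and sigmoidal shapes observed in [1] are of this kind. Convexity excludes, in particular, the reactivation of a rule in distant regions, a known defect of normalized networks [10]. Common widths, which the least-squares design in [1] uses, always give log-concave FBF's and hence convex systems.

*Definition 3:* The class $\mathcal R_k$ consists of the one-hidden-layer networks

$$g(x)=\sum_{r=1}^k\pi_rh_r(w_r\cdot x),\tag{3}$$

where $\pi_r>0$, $\sum\pi_r=1$, $|w_r|_1\le1$, and $h_r:R\to[-1,1]$ is 1-Lipschitz. In the subclass $\mathcal R_k^+$, all entries of the $w_r$ lie in $[1/(3n),1/n]$. *Barron's class* $\Gamma_n$ consists of the functions

$$g(x)=\int\cos(\omega\cdot x+\phi)\,d\nu(\omega,\phi),\qquad \nu\ge0,\quad\int(1+|\omega|_1)\,d\nu\le1.$$

Equivalently, for suitable random $(\eta,\lambda,w,\phi)$,

$$g(x)=E[\eta\cos(\lambda w\cdot x+\phi)],\qquad |w|_1=1,\quad\lambda\ge0,\quad0\le\eta\le\frac1{1+\lambda}.\tag{4}$$

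Except in Theorem 4 and its proof, $c$, $C$, and implied constants are positive and depend only on $n$.

*Theorem 1:* Every $g$ in $\mathcal R_k^+$, $\mathcal R_k$, or $\Gamma_n$ can be approximated within $\epsilon$, uniformly on $U$, by a 1-bounded convex Gaussian system with

$$M\le C\log^n(1/\epsilon)\times\begin{cases}k\,\epsilon^{-\lceil n/2\rceil},&g\in\mathcal R_k^+,\\ k\,\epsilon^{-\lceil n/2\rceil-1},&g\in\mathcal R_k,\\ \epsilon^{-\lceil n/2\rceil-3},&g\in\Gamma_n.\end{cases}\tag{5}$$

The converse comes from an inequality that holds for every Gaussian system. It says that if one rule of an accurate system fires throughout a large convex set, then the system has many rules.

*Theorem 2:* Let $k_0=2n4^n$. For every $L\ge1$ there is $g_L\in\mathcal R_{k_0}^+\cap\Gamma_n$ with the following property. Let $f$ be a $B$-bounded Gaussian system with $M$ rules, let $T\ge\log(2MBL)$, and suppose that some FBF is at least $e^{-T}$ on a convex set $K\subset U$. Then

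$$\frac M{L^n}+L\int_K|f-g_L|\,dx\ \ge\ c\,T^{-C}|K|.\tag{6}$$

If $f$ has common widths, the first term can be replaced by $L^{-n}$.

In a convex system one can take $|K|$ of order $1/M$. Then (6) bounds $M^2$ from below, which explains the exponent $n/2$.

*Corollary:* For every $\epsilon$ and $B$ there is $g\in\mathcal R_{k_0}^+\cap\Gamma_n$ such that every $B$-bounded convex Gaussian system with $|U|^{-1}\int_U|f-g|\le\epsilon$ has

$$M\ge c\,\epsilon^{-n/2}\log^{-C}(B/\epsilon).\tag{7}$$

If the system has common widths, then $M\ge c\,\epsilon^{-n}\log^{-C}(B/\epsilon)$.

Consider convex Gaussian systems whose consequents are bounded by a fixed power of $1/\epsilon$. Their optimal exponent on Barron's class lies between $n/2$ and $\lceil n/2\rceil+3$, in every $L^p$ norm with $1\le p\le\infty$. On $\mathcal R_k^+$, for fixed $k\ge k_0$ and even $n$, it is exactly $n/2$. There, freeing the widths reduces the number of rules to its square root, up to logarithms.

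## III. Shared-Denominator Design Procedure

We begin with two inputs. For every $\alpha>0$,

$$e^{x_1x_2}=\int\frac{e^{-z^2/2}}{\sqrt{2\pi}}\;e^{z\alpha x_1-\alpha^2x_1^2/2}\;e^{zx_2/\alpha-x_2^2/(2\alpha^2)}\,dz.\tag{8}$$

Each integrand is an axis-parallel Gaussian rule. Its FBF is a constant times $\exp[-\frac12(\alpha x_1+x_2/\alpha-z)^2]$, which is an oblique ridge. The direction of the ridge depends on $\alpha$, but the denominator $e^{x_1x_2}$ does not. Rule bases for different values of $\alpha$ can therefore be merged, and the merged system computes the average of their outputs.

The algebra behind (8) is the familiar nonuniqueness of a one-factor model for two variables [11]. We apply it to disjoint pairs of inputs. Let $g$ be given by (3), and let $L$ be a large resolution parameter.

*Step 1 (directions):* For each $r$, put $v=w_r+2(1,\ldots,1)$. If $g\in\mathcal R_k^+$, put $v=w_r$ instead. With $e_i$ the coordinate vectors, form the matrix $V_r$ whose rows are

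$$\sqrt{v_{2l-1}/v_{2l}}\;e_{2l-1}+\sqrt{v_{2l}/v_{2l-1}}\;e_{2l},\qquad1\le l\le\lfloor n/2\rfloor.$$

Add the row $e_n$ if $n$ is odd, and add the row $(1,\ldots,1)$ if $v\ne w_r$. The number $d$ of rows is $\lceil n/2\rceil$ for $\mathcal R_k^+$ and $\lceil n/2\rceil+1$ otherwise. Let $c_r\in R^d$ have the corresponding entries $\sqrt{v_{2l-1}v_{2l}}$, $v_n$, and $-2$. Then

$$w_r=V_r^Tc_r,\qquad|c_r|_\infty\le3,\qquad|V_rx|_\infty\le2n\ \text{ on }U.\tag{9}$$

Moreover, *the off-diagonal part $A$ of $V_r^TV_r$ does not depend on $r$*.

*Step 2 (one-dimensional partition):* Put $\tau=(\log L)^{-1/2}$, $\gamma=L^{-3}$, and $\mathcal Z=\tau\mathbb Z\cap[-3nL,3nL]$. For $z\in\mathcal Z$, let

$$\psi_z(s)=\frac\tau{\sqrt{2\pi}}\exp\Big[-\frac12(s-z)^2+\gamma s^2\Big].$$

*Step 3 (rules):* For each $r$ and each $z\in\mathcal Z^d$, create the rule

$$\mu_{r,z}(x)=\pi_r\,e^{(1/2-\gamma)L^2x^TAx}\prod_{l=1}^d\psi_{z_l}\big(L(V_rx)_l\big),\qquad\theta_{r,z}=h_r(c_r\cdot z/L).\tag{10}$$

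We make three remarks on this procedure.

1) The quadratic part of $\log\mu_{r,z}$ is $-(\frac12-\gamma)L^2x^T(V_r^TV_r-A)x$. It is separable, so (10) is a Gaussian system in the original inputs.

2) The small term $\gamma s^2$ serves only to make the FBF's exactly log-concave.

3) The design uses all the parameters in (2). The heights $a_i^j$ may be very small, and the centers may lie outside $U$. It is the normalized functions $p_j$ that have a simple shape.

## IV. Fuzzy Systems Without Shape Restrictions

Without convexity, the region where a rule fires can be badly fragmented, and (6) may say little. Product inference nevertheless forces some structure. However the inputs are divided into blocks, some rule is the strongest on a Cartesian product of large sets (Lemma 4). This has two consequences. The first is that free Gaussian parameters do not remove the curse of dimensionality.

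*Theorem 3:* Let $n\ge6400$, and let $\epsilon$ be sufficiently small in terms of $n$. There is $g\in\Gamma_n$ such that every $B$-bounded Gaussian system with $\sup_U|f-g|\le\epsilon$ satisfies $MB\ge\epsilon^{-\sqrt n/100}$.

The second consequence covers all membership functions. Let $M_n(\epsilon,B)$ be the least $M$ such that every $g\in\Gamma_n$ is within $\epsilon$, uniformly on $U$, of a $B$-bounded system (1) with at most $M$ rules. The membership functions may depend on $g$ and need not be continuous or unimodal.

*Theorem 4:* There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$.

a) If $B\le e^{c/\epsilon}$ and $n\ge\epsilon^{-6}$, then
$$M_n(\epsilon,B)\ge\exp\Big[\frac c{\epsilon^2\log(B/\epsilon)}\Big].$$

b) If $B\le e^{c/\epsilon}$, then for every $n$,
$$M_n(\epsilon,B)\le n\exp\Big[\frac C{\epsilon^2\log(B/\epsilon)}\Big].$$

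c) If $B\ge e^{C/\epsilon}$, then $M_n(\epsilon,B)\le Cn\epsilon^{-3}\log(1/\epsilon)$ for every $n$.

Gaussian systems achieve b) and c).

For example, take $\epsilon=n^{-1/6}$ and let $B$ be any fixed power of $n$. Sigmoidal networks of polynomial size then suffice, while fuzzy systems need $\exp[\Omega(n^{1/3}/\log n)]$ rules.

For $\epsilon^{-6}\le n\le e^{1/\epsilon}$, parts a) and b) match up to constants in the exponent. In this range and in this sense, no membership shape improves on the Gaussian. Part c) shows that a bound on the consequents is needed in all our lower bounds. It escapes them only through rules that recommend exponentially large outputs for a target with values in $[-1,1]$.

## V. Conclusions

For product inference with bounded consequents, we established that 1) Gaussian rule bases can share a denominator, which lowers the exponent of the rule count on Barron's class from $n$ to $n/2+O(1)$; 2) the exponent $n/2$ cannot be improved by Gaussian systems with convex FBF's; and 3) in high dimension, uniform approximation needs exponentially many rules for every choice of membership functions, with a sharp trade-off against the size of the consequents. Thus FBF's do acquire ridge-like behavior through normalization, but only part of the efficiency of sigmoidal networks.

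We have not proved the exponent $n/2$ for nonconvex Gaussian systems, for which Theorem 3 gives only order $\sqrt n$. We also leave open the additive constant in $n/2+O(1)$ and a mean-square version of Theorem 4. No attempt was made to optimize constants or logarithmic factors.

## Appendix

Besides textbook inequalities, we use three published results.

*John's Theorem [12]:* A convex body $K\subset R^n$ contains an ellipsoid of volume at least $n^{-n}|K|$.

*KKM Theorem [13]:* Let $F_1,\ldots,F_M$ be closed subsets of a simplex with $M$ vertices. If the face spanned by each set $J$ of vertices lies in $\bigcup_{j\in J}F_j$, then the $F_j$ have a common point.

*Warren's Theorem [14]:* For $s\ge m$, any $s$ polynomials of degree at most two in $m$ variables realize at most $(8es/m)^m$ sign patterns without zeros.

### A. Proof of Theorem 1

Let $\Theta=\sum_{z\in\mathcal Z}\psi_z$. Poisson summation gives

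$$\sum_{z\in\tau\mathbb Z}\frac\tau{\sqrt{2\pi}}e^{-(s-z)^2/2}=\sum_{m\in\mathbb Z}L^{-2\pi^2m^2}e^{2\pi\mathrm ims/\tau}.$$

For $|s|\le2nL$, the terms with $z\notin\mathcal Z$ and their first two derivatives total $O(e^{-L^2/4})$. Hence $e^{-\gamma s^2}\Theta(s)-1$ and its first two derivatives are $O(L^{-19})$. For large $L$ and $|s|\le 2nL$, we obtain

$$\Theta=1+O(1/L),\qquad(\log\Theta)''=2\gamma+O(L^{-19})>0.$$

Comparison with an integral also gives $\sum_z|s-z|\psi_z(s)=O(1)$.

Put $D_r(x)=\prod_l\Theta(L(V_rx)_l)=1+O(1/L)$. The factor containing $A$ cancels on normalizing (10), so

$$p_{r,z}(x)=\frac{\pi_r\prod_l\psi_{z_l}(L(V_rx)_l)}{\sum_{r'}\pi_{r'}D_{r'}(x)}.$$

The numerator is log-concave. The denominator is a sum of log-convex functions on $U$ and is therefore log-convex. Hence the system is convex.

By (9),
$$|\theta_{r,z}-h_r(w_r\cdot x)|\le\frac3L\sum_l|z_l-L(V_rx)_l|.$$
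It follows that

$$f(x)=\frac{\sum_r\pi_rD_r(x)h_r(w_r\cdot x)+O(1/L)}{\sum_r\pi_rD_r(x)}=g(x)+O(1/L).$$

There are $O(k(L\sqrt{\log L})^d)$ rules. Taking $L=C/\epsilon$ proves the first two cases of (5).

For $g\in\Gamma_n$, we sample as in [2]. The functions $\eta\cos(\lambda t+\phi)$ in (4) are 1-Lipschitz and bounded by 1. By Hoeffding's inequality on an $\epsilon/8$-net of $U$ in the maximum norm, some average of $k=O(n\epsilon^{-2}\log(1/\epsilon))$ samples is uniformly within $\epsilon/2$ of $g$. The implied constant here is absolute. This average lies in $\mathcal R_k$, so the second case applies. Q.E.D.

### B. Proofs of Theorem 2 and the Corollary

For positive definite $H$, write $\|y\|_H^2=y^THy$. For diagonal $\Lambda$, let $|\Lambda|$ be its entrywise absolute value. The first lemma uses the decomposition into elementary vectors of [15].

*Lemma 1:* For every positive definite $G$ there is a set $\mathcal U$ of at most $4^n$ unit vectors such that, for every diagonal $\Delta\succeq0$,
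$$\min_{u\in\mathcal U}u^T(G+\Delta)u\le n^2\lambda_{\min}(G+\Delta).$$

*Proof:* The $2n$ hyperplanes $y_i=0$ and $(G^{1/2}y)_i=0$ cut $R^n$ into pointed cones. Let $\mathcal U$ consist of the unit vectors on their extreme rays. There are at most $2\binom{2n}{n-1}\le4^n$ of these.

Let $y$ be a unit eigenvector for $\lambda_{\min}(G+\Delta)$. It is a sum of at most $n$ vectors on extreme rays of its cone, and one summand $y'$ has length at least $1/n$. None of the $2n$ linear forms changes sign on the cone. Hence $|y_i'|\le|y_i|$ and $|(G^{1/2}y')_i|\le|(G^{1/2}y)_i|$ for all $i$. Take $u=y'/|y'|$. Q.E.D.

*Lemma 2:* Let $H$ be positive definite, $\Lambda$ diagonal, and $t>0$. If $-H\preceq\Lambda\preceq H$ and $H+|\Lambda|\succeq tI$, then $\det H\ge(t/8)^n$.

*Proof:* Scale so that $t=1$. Let $P$ be the span of the eigenvectors of $H$ with eigenvalues at most $1/8$, and let $s=\dim P$. For a unit vector $u\in P$ we have $|\Lambda u|\ge u^T|\Lambda|u\ge7/8$, while the component of $\Lambda u$ in $P$ has length at most $1/8$. Thus the block of $\Lambda$ that maps $P$ to $P^\perp$ has $s$ singular values, each at least $3/4$. In particular, $2s\le n$.

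Write $\Lambda=H^{1/2}JH^{1/2}$ with $\|J\|\le1$. The squared product of those singular values is then at most the product of the $s$ smallest and the $s$ largest eigenvalues of $H$. The other eigenvalues exceed $1/8$. Hence $\det H\ge(3/4)^{2s}8^{-(n-2s)}\ge8^{-n}$. Q.E.D.

Fix a set $W$ of $k_0$ vectors in $[1/(3n),1/n]^n$ whose coordinates are algebraically independent over the rationals. Define

$$g_L(x)=\frac1{2k_0L}\sum_{w\in W}\cos(Lw\cdot x).\tag{A1}$$

Then $g_L\in\mathcal R_{k_0}^+\cap\Gamma_n$. The *test vectors* of $w\in W$ are $w$ and the nonzero vectors $w\pm w'$ with $w'\in W$. All have length at most 2.

*Lemma 3:* There is $c_0>0$ such that, for any $4^n$ unit vectors, some $w\in W$ satisfies $|u\cdot v|\ge c_0$ for each of these vectors $u$ and each test vector $v$ of $w$.

*Proof:* Say that $u$ spoils $w$ if it is orthogonal to a test vector of $w$. Suppose that $u$ spoils more than $2(n-1)$ elements. We can then choose $n$ test vectors orthogonal to $u$, each involving an element of $W$ absent from the earlier ones. Their determinant is a nonzero integer polynomial in the coordinates of $W$. They are therefore linearly independent, which is impossible.

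Since $k_0>2(n-1)4^n$, some $w$ is spoiled by none of the given vectors. Compactness of the product of spheres gives $c_0$. Q.E.D.

*Proof of Theorem 2:* We may assume that $K$ is closed, that $|K|>0$, and, after decreasing $c$, that $T$ is large in terms of $n$. Let $p_{j_0}\ge e^{-T}$ on $K$. Put

$$q_j=\log(\mu_j/\mu_{j_0}),\qquad D=\sum_je^{q_j}\ge1.$$

Then $q_j\le T$ on $K$, and $fD=\sum_j\theta_je^{q_j}$. By John's theorem there are $x_0$ and $G$ such that the ellipsoids $\mathcal E_s=\{\|x-x_0\|_G\le s\sqrt T\}$ satisfy

$$\mathcal E_4\subset K,\qquad|\mathcal E_1|\ge(4n)^{-n}|K|.$$

Call rule $j$ *active* at $z\in\mathcal E_2$ if $q_j(z)\ge-3T$.

*First, we describe an active rule.* Suppose that rule $j$ is active at $z$, and write
$$q_j(z+y)=q_j(z)+\beta\cdot y-y^T\Lambda y,$$
where $\Lambda$ is diagonal and independent of $z$. If $\|y\|_G\le2\sqrt T$, then $z\pm y\in K$, so

$$|\beta\cdot y|-y^T\Lambda y\le4T.\tag{A2}$$

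Taking $\|y\|_G=2\sqrt T$ shows that $\Lambda\succeq-G$. Thus $H=2G+\Lambda$ satisfies $H\succeq G$ and $-H\preceq\Lambda\preceq H$. Taking $\|y\|_H=2\sqrt T$ in (A2) and rescaling gives

$$|\beta\cdot y|\le4\sqrt T\,\|y\|_H\quad\text{for all }y.\tag{A3}$$

If the rule is also active at $z+y$, then $y^T\Lambda y\le4T+4\sqrt T\|y\|_H$ and $\|y\|_G^2\le16T$. Together these give $\|y\|_H\le9\sqrt T$. The set where the rule is active therefore has volume at most $CT^{n/2}(\det H)^{-1/2}$.

Put $t=L^2/(2n^2T^4)$. Call a rule that is active somewhere *narrow* if $G+|\Lambda|\succeq tI$, and *wide* otherwise. By Lemma 2, a narrow rule is active on a set of volume at most $CT^{5n/2}L^{-n}$. By Lemma 1, each wide rule has a direction $u\in\mathcal U$ with

$$\|u\|_G\le\|u\|_H\le L/T^2.\tag{A4}$$

Let $\mathcal U'$ be the set of directions so obtained. It has at most $4^n$ elements, however large $M$ is. Choose $w$ for $\mathcal U'$ by Lemma 3.

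*Next, we show that wide rules cannot carry the frequency $Lw$.* Let $m=\lceil C_1T\rceil$, with $C_1$ chosen below. For $x\in\mathcal E_1$, define the random point

$$X=x+L^{-1}\sum_{u\in\mathcal U'}\xi_uu,$$

where the $\xi_u$ are independent binomial variables with parameters $m$ and $1/2$. By (A4), $X\in\mathcal E_2$ for large $T$. We claim that, for every wide rule $j$ and every test vector $v$ of $w$,

$$\big|E\,e^{q_j(X)}e^{-\mathrm iLv\cdot X}\big|\le e^{-3T}.\tag{A5}$$

Let $u$ satisfy (A4) for this rule, and condition on all variables except $\xi_u$. Then $X$ ranges over $m+1$ points of a line. If the rule is active at none of them, the bound is immediate.

Otherwise, let it be active at one such point $z$, and put $F(\zeta)=\exp q_j(z+\zeta u/L)$. By (A3) and (A4),
$$|F(\zeta)|\le e^{T+4\sqrt T+1}\le e^{2T}\quad\text{for complex }|\zeta|\le T^2.$$
By Cauchy's estimate, the $s$th forward difference of the $m+1$ values of $e^{q_j}$ is at most $e^{2T}(2m/T^2)^s$ in modulus, for $s\le m$.

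Let $\Delta$ denote the forward difference, and put $\vartheta=u\cdot v$, so that $c_0\le|\vartheta|\le2$. Up to a phase, the conditional expectation is obtained by applying
$$\Big[\frac{1+e^{-\mathrm i\vartheta}}2+\frac{e^{-\mathrm i\vartheta}}2\Delta\Big]^m$$
to these values at the first point. Its modulus is at most $e^{2T}[\cos(c_0/2)+m/T^2]^m$. This is at most $e^{-3T}$ when $C_1$, and then $T$, are large. So (A5) holds.

*Finally, we compare $f$ with $g_L$.* Let $Z\subset\mathcal E_2$ be the set where some narrow rule is active or $|f-g_L|>1/(8k_0L)$. Then

$$|Z|\le CMT^{5n/2}L^{-n}+8k_0L\int_K|f-g_L|.\tag{A6}$$

Suppose that $(m+1)^{4^n}|Z|<|\mathcal E_1|$. Then we can choose $x\in\mathcal E_1$ so that no value of $X$ lies in $Z$. For this $x$, (A5) holds for all rules.

Put $\chi=e^{-\mathrm iLw\cdot X}$. By (A1), $g_L(X)\chi$ equals $1/(4k_0L)$ times the sum of 1 and $2k_0-1$ exponentials $e^{-\mathrm iLv\cdot X}$, where each $v$ is a test vector. Evaluating all functions at $X$, we obtain

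$$|E\,fD\chi|\le BMe^{-3T},\qquad\Big|E\,g_LD\chi-\frac{ED}{4k_0L}\Big|\le Me^{-3T},\qquad|E(f-g_L)D\chi|\le\frac{ED}{8k_0L}.$$

Since $D\ge1$, these give $e^{3T}\le16k_0MBL\le8k_0e^T$, which is false for large $T$. Hence $|Z|\ge(m+1)^{-4^n}|\mathcal E_1|$, and (A6) gives (6).

With common widths, every $\Lambda$ is zero. If a narrow rule exists, then $G\succeq tI$, so $|K|\le CT^{5n/2}L^{-n}$. If none exists, the first term of (A6) is absent. Either case gives the last assertion. Q.E.D.

*Proof of the Corollary:* Put $L=c_1\epsilon^{-1}\log^{-C}(B/\epsilon)$, with $C$ from (6) and $c_1$ small. We may assume $L\ge1$ and $M\le\epsilon^{-n}$, since otherwise the bounds are trivial. Take $g=g_L$.

The convex sets $K_{j,\lambda}=\{p_j\ge\lambda\}$ satisfy $\sum_j\int_0^11_{K_{j,\lambda}}\,d\lambda=1$ on $U$. Weight the pairs $(j,\lambda)$ by $|K_{j,\lambda}|$, so that the total weight is $|U|$. The pairs with $\lambda<1/(4M)$ have weight at most $|U|/4$, and so do those with $|K_{j,\lambda}|<|U|/(4M)$. Hence some remaining set $K$ has mean error at most $2\epsilon$.

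Apply (6) to this $K$ with $T=\log(4MBL)=O(\log(B/\epsilon))$. We get

$$\frac{4M^2}{|U|L^n}+2L\epsilon\ge cT^{-C}.$$

For small $c_1$, the term $2L\epsilon$ is at most half the right side, and (7) follows. With common widths, $M^2$ is replaced by $M$. Q.E.D.

### C. Proof of Theorem 3

The next lemma plays the role of the large monochromatic rectangles in communication complexity [16]. Its proof balances cells by weights, as is done for power diagrams in [17].

*Lemma 4:* Let $(X_l,P_l)$, $1\le l\le m$, be probability spaces. For $1\le j\le M$, let $\mu_j(y_1,\ldots,y_m)=\prod_l\varphi_{jl}(y_l)$ with positive measurable factors. There are an index $j_0$, sets $S_l\subset X_l$ with $P_l(S_l)\ge1/M$, and constant multiples $\nu_{jl}$ of $\varphi_{jl}/\varphi_{j_0l}$, such that

$$\mu_j/\mu_{j_0}=\prod_l\nu_{jl},\qquad0<\nu_{jl}\le1\ \text{ on }S_l,\qquad\nu_{j_0l}=1.\tag{A7}$$

*Proof:* For a nonnegative vector $\kappa\in R^M$, let
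$$S_{jl}(\kappa)=\{y\in X_l:\kappa_j\varphi_{jl}(y)\ge\kappa_{j'}\varphi_{j'l}(y)\text{ for all }j'\}.$$

Fix $l<m$. Let $F_j$ be the set of $\kappa$ in the standard simplex with $P_l(S_{jl}(\kappa))\ge1/M$. It is closed by Fatou's lemma. If $\kappa$ is supported on $J$, the sets $S_{jl}(\kappa)$ with $j\in J$ cover $X_l$, so $\kappa\in F_j$ for some $j\in J$. The KKM theorem gives a point $\kappa^l$ in every $F_j$. Its entries are positive, because $\kappa_j=0$ makes $S_{jl}(\kappa)$ empty.

For the last block, put $\kappa_j^m=1/\prod_{l<m}\kappa_j^l$, and choose $j_0$ with $P_m(S_{j_0m}(\kappa^m))\ge1/M$. Now take $S_l=S_{j_0l}(\kappa^l)$ and $\nu_{jl}=\kappa_j^l\varphi_{jl}/(\kappa_{j_0}^l\varphi_{j_0l})$. Q.E.D.

*Proof of Theorem 3:* Let $m=\lfloor\sqrt n\rfloor\ge80$ and $L=\lfloor\epsilon^{-1/3}\rfloor$. Form $m$ blocks of $m$ inputs, and set the other inputs to zero. Let each block range over the grid $\{0,1/L,\ldots,(L-1)/L\}^m$. A *box* is a product $\prod_l\{y_l,y_l'\}$ of pairs of distinct grid points, identified with $\{0,1\}^m$. There are at most $L^{2m^2}$ boxes.

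Let $\mathcal Q$ be the set of functions $P_1/P_2$ on $\{0,1\}^m$, where $P_1$ and $P_2$ are multilinear, have degree less than $m/4$, and have integer coefficients of modulus at most $L^m$. There are at most $2^{0.82m}$ monomials of such degree, so $\#\mathcal Q\le(3L^m)^{2\cdot2^{0.82m}}$.

*First, we construct a target far from $\mathcal Q$ on every box.* By Hoeffding's inequality, there are $k=O(\log L)$ vectors $\omega_r\in2\pi\{0,\ldots,L-1\}^{m^2}$ such that
$$\Big|k^{-1}\sum_r\cos\omega_r\cdot(x-x')\Big|\le2^{-m-1}$$
for all distinct points $x,x'$ of the product grid. With independent standard normal $\xi_r,\xi_r'$, put
$$g_0(x)=k^{-1/2}\sum_r(\xi_r\cos\omega_r\cdot x+\xi_r'\sin\omega_r\cdot x).$$

On any box, $g_0$ is a Gaussian vector with covariance at least $I/2$, so its density is at most 1. The probability that it is uniformly within $2/L$ of some member of $\mathcal Q$ on some box is at most
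$$L^{2m^2}\,\#\mathcal Q\,(4/L)^{2^m}.$$
This tends to zero as $L\to\infty$. Also, $\sum_r(|\xi_r|+|\xi_r'|)\le4k$ with probability at least $1/2$. For large $L$ we can thus fix $g_0$ such that $|g_0|\le L$, $g=g_0/L^2\in\Gamma_n$, and no member of $\mathcal Q$ is within $2/L$ of $g_0$ on any box.

*Next, we show that a small system is close to $\mathcal Q$ on some box.* Suppose that $\sup|f-g|\le L^{-3}$ and $MB\le L^{m/20}$. Lemma 4, with uniform measures, gives sets $S_l$ of at least $L^{0.95m}$ points. For any positive weights $\rho_j$ and any $l$, there are distinct $y,y'\in S_l$ with

$$\sum_j\rho_j|\nu_{jl}(y)-\nu_{jl}(y')|\le L^{-1/2}\sum_j\rho_j.\tag{A8}$$

This is a form of the short-edge lemma of [18]. To prove it, draw $s=\lceil L^{2/3}\rceil$ independent tests "$\nu_{jl}(y)>\lambda$," with $j$ chosen in proportion to $\rho_j$ and $\lambda$ uniform on $(0,1)$. Each test is a quadratic inequality in $y$, and almost surely no point of $S_l$ gives equality. By Warren's theorem, two points of $S_l$ agree on all tests. If (A8) failed for every pair, this would have probability at most $L^{2m}\exp(-L^{1/6})<1$.

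Choose the pairs $y_l,y_l'$ successively by (A8). Write $\delta_{jl}=\nu_{jl}(y_l')-\nu_{jl}(y_l)$, and at stage $l$ use the weights $\rho_j=\prod_{l'<l}(1+\sqrt L|\delta_{jl'}|)$. The total weight at most doubles at each stage, so
$$\sum_j\prod_l(1+\sqrt L|\delta_{jl}|)\le2^mM.$$

On the resulting box, $L^2f=N/D$, where
$$D(t)=\sum_j\prod_l(\nu_{jl}(y_l)+t_l\delta_{jl})\ge1,\qquad t\in\{0,1\}^m,$$
and $N$ is the same sum with factors $L^2\theta_j$. In both polynomials, every coefficient of degree $d$ has modulus at most $2^mMBL^{2-d/2}$. For $d\ge m/4$ this is $O(L^{-4})$.

Delete the terms of degree at least $m/4$, and round the other coefficients to multiples of $L^{-3}$. Then $N$ and $D$ change by $O(L^{-3})$, and their quotient changes by $O(L^{-2})$. Multiplying both by $L^3$ shows that the new quotient lies in $\mathcal Q$. It is within $2/L$ of $g_0$ on the box, a contradiction.

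Hence $MB>L^{m/20}\ge\epsilon^{-\sqrt n/100}$ for small $\epsilon$. Q.E.D.

### D. Proof of Theorem 4a)

From here on, all constants are absolute, and $b=\log(B/\epsilon)$. For small $\epsilon$, the condition $B\le e^{c/\epsilon}$ gives $1\le b\le2c/\epsilon$.

The next lemma is a simple instance of the results on lattice cells in [19]. We include a proof.

*Lemma 5:* Let $K\subset[0,1]^k$ be convex, with $|K|\ge e^{-k/100}$. There is a set $I$ of at least $0.9k$ coordinates such that the projection of $K$ onto $R^I$ contains a cube $\prod_{i\in I}[r_i/400,(r_i+1)/400]$ with integers $r_i$.

*Proof:* Let $K'$ be the projection of $K$ that forgets the last coordinate. Let $K_r\subset K'$ consist of the points whose fiber contains $[r/400,(r+1)/400]$. These sets are convex. A fiber of length $\lambda$ contains at least $400\lambda-2$ such intervals, so
$$|K|\le\max_r|K_r|+|K'|/200.$$

If $|K'|\ge2|K|$, discard the coordinate and continue with $K'$. Otherwise keep it, and continue with a set $K_r$ of volume at least $0.99|K|$. After $k$ steps we reach $R^0$, which has volume 1. If $d$ coordinates were discarded, then $2^d(0.99)^ke^{-k/100}\le1$, so $d\le0.03k$. Retracing the steps shows that the projection onto the kept coordinates contains the product of the chosen intervals. Q.E.D.

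*Lemma 6:* For $1\le j\le M$, let $P_j(t)=\prod_l((1-t)\alpha_{jl}+t\beta_{jl})$ with $\alpha_{jl},\beta_{jl}\in(0,1]$, and suppose that one $P_j$ is identically 1. Let $D=\sum P_j$ and $N=\sum\theta_jP_j$, with real $|\theta_j|\le e^b$. Suppose that, for an integer $\ell$,

$$(-1)^rN(r/2\ell)\ge0.4\,D(r/2\ell),\qquad r=0,\ldots,2\ell.\tag{A9}$$

There is an absolute $c_2>0$ such that $1\le b\le c_2\ell$ implies $\log M\ge c_2\ell^2/b$.

*Proof:* On the disk $|z-\frac12|<\frac12$, each factor of $P_j$ is nonzero and has modulus at most 1. Thus $\varphi_j=-\log P_j$ is analytic there and has nonnegative real part. On $|z-\frac12|\le\frac14$, the inequalities of Harnack and Carathéodory give
$$\operatorname{Re}\varphi_j\ge\tfrac13\varphi_j(\tfrac12),\qquad|\varphi_j'|+|\varphi_j''|\le C\varphi_j(\tfrac12).$$

Put $T=\log M+b+3$, and delete the terms with $\varphi_j(\frac12)>3T$ from both sums. On $[\frac14,\frac34]$ this changes $N$ by at most $e^{-3}$, so (A9) still holds there with 0.3 in place of 0.4.

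On this interval, $\Phi=\log D$ now satisfies $|\Phi'|\le CT$ and $\Phi''\ge-CT$. Hence $\int|\Phi''|\le CT$. Put $R=6b/\ell$, which is small when $c_2$ is small. By averaging, there is an interval $[t_0-R,t_0+R]\subset[\frac14,\frac34]$, with $t_0$ a multiple of $1/(2\ell)$, on which $\int|\Phi''|\le CTR$. There $\Phi$ is within $CTR^2$ of its tangent line $\lambda$ at $t_0$.

Let $z=t+\mathrm iy$ with $|z-t_0|\le R$. Since $\varphi_j'(t)$ is real, $|P_j(z)|\le P_j(t)e^{CTy^2}$. Therefore
$$|N(z)e^{-\lambda(z)}|\le e^{b+CTR^2},\qquad|N(t_0)e^{-\lambda(t_0)}|\ge0.3.$$

The sign changes give $N$ at least $\ell R=6b$ zeros within $R/2$ of $t_0$. Jensen's formula yields
$$6b\log2\le b+CTR^2+\log(10/3).$$
Hence $T\ge c\ell^2/b$. For small $c_2$, the term $b+3$ in $T$ is at most half of this bound. Q.E.D.

*Proof of Theorem 4a):* Put
$$\ell=\lfloor1/(30000\epsilon)\rfloor,\qquad k=\lfloor c_1\ell^2/b\rfloor,\qquad m=C_1\ell^2k.$$
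Here $C_1$ is a large integer, and $c_1\le c_2$ is so small that $km\le\epsilon^{-6}\le n$. For small $c$ and $\epsilon_0$, we have $b\le c_2\ell$ and $k\ge3$.

Form $m$ blocks $y_l\in[0,1]^k$ of inputs, and set the other inputs to zero. Let $\bar y=m^{-1}\sum_ly_l$, and define

$$g_0(\bar y)=\frac1k\sum_{i=1}^k\cos(800\pi\ell\,\bar y_i),\qquad g=\frac{g_0}{1+800\pi\ell}\in\Gamma_n.$$

Suppose that a $B$-bounded system with $M\le e^{k/100}$ rules approximates $g$ within $\epsilon$. After rescaling, we have a system $f$ with $|\theta_j|\le e^b$ and $|f-g_0|\le0.1$. Round the argument of each membership function to a fine finite grid, and then add a small positive constant to its value. The factors become positive and measurable, and the error stays below 0.2.

Apply Lemma 4 with Lebesgue measure. By the Brunn–Minkowski inequality, $K=m^{-1}\sum_l\operatorname{conv}S_l$ has volume at least $1/M$. Take the cube given by Lemma 5, and choose $z^0,z^1\in K$ projecting to its lowest and highest corners. Along $z^t=(1-t)z^0+tz^1$, every term of $g_0$ with $i\in I$ equals $\cos2\pi\ell t$. Hence

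$$(-1)^rg_0(z^t)\ge0.8\quad\text{at }t=r/(2\ell).$$

We now reduce to one variable by symmetrization, in the spirit of [20]. For $s=0,1$, choose finitely supported distributions $\rho_l^s$ on $S_l$ whose means average to $z^s$. Draw the $y_l$ independently from $(1-t)\rho_l^0+t\rho_l^1$, and write $E_t$ for expectation. By (A7), the functions $P_j(t)=E_t[\mu_j/\mu_{j_0}]$ have the form required in Lemma 6. With $\tilde D=\sum_j\mu_j/\mu_{j_0}\in[1,M]$, we have
$$D(t)=E_t\tilde D,\qquad N(t)=E_t[f\tilde D].$$

The difference $|g_0(\bar y)-g_0(z^t)|$ is at most $Z=800\pi\ell|\bar y-z^t|_2/\sqrt k$. We have $E_tZ\le800\pi\ell/\sqrt m$, and changing one block changes $Z$ by at most $800\pi\ell/m$. For large $C_1$, the bounded differences inequality gives $\Pr(Z>0.1)\le e^{-k}$.

At $t=r/(2\ell)$, therefore, $(-1)^rf\ge0.5$ except with probability at most $e^{-k}$. Since $|f|\le1.2$ always,
$$(-1)^rN(t)\ge0.5D(t)-1.7Me^{-k}\ge0.4D(t).$$

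Lemma 6 gives $\log M\ge c_2\ell^2/b\ge k$, a contradiction. Thus $M>e^{k/100}$, as required. Q.E.D.

### E. Proofs of Theorem 4b) and 4c)

Let $g$ be given by (4), and put $L=4/\epsilon$. A term with $\lambda>L$ has modulus at most $\epsilon/4$.

*Proof of b):* We use the Poisson estimator of an exponential [21]. Put $\rho=C_0L^2/b$, where $C_0\ge1$ is chosen below. For small $c$ we have $b\le L\le\rho$.

Fix $x\in U$. Draw $(\eta,\lambda,w,\phi)$ and an independent Poisson variable $Q$ with mean $\rho$. For $r=1,\ldots,Q$, independently draw an index $i_r$ with probabilities $|w_i|$, and then a normal variable $y_r$ with mean $x_{i_r}$ and variance 1. Put
$$Z=\prod_{r=1}^Q\big(1+\mathrm i\lambda\operatorname{sign}(w_{i_r})\,y_r/\rho\big).$$

Conditionally on $(\eta,\lambda,w,\phi)$ with $\lambda\le L$,
$$EZ=e^{\mathrm i\lambda w\cdot x},\qquad E|Z|^2\le e^{2\lambda^2/\rho}\le e^{2\rho}.$$
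Also, $E\exp[\frac14\sum_r(1+y_r^2)]\le e^{C\rho}$. For a large absolute $C_0$, the event $\sum_r(1+y_r^2)\le C_0\rho$ therefore fails with probability at most $e^{-6\rho}$.

Set $\theta=\eta\operatorname{Re}(e^{\mathrm i\phi}Z)$ if this event holds and $\lambda\le L$, and set $\theta=0$ otherwise. By the Cauchy–Schwarz inequality,
$$|E\theta-g(x)|\le\max(\epsilon/4,e^{-2\rho})=\epsilon/4.$$
Moreover,
$$|\theta|\le\max_{0\le\lambda\le L}\frac{e^{b\lambda^2/(2L^2)}}{1+\lambda}\le\max(1,e^{b/2}/L)\le B,$$
because the function being maximized is log-convex.

Now draw the $y_r$ instead from the normal law with mean 0 and variance 2, so that nothing in the experiment depends on $x$. Attach to each outcome the rule with consequent $\theta$ and strength
$$\mu(x)=\prod_{r=1}^Q\sqrt2\exp\big[y_r^2/4-(y_r-x_{i_r})^2/2\big]$$
if $Q\le C_0\rho$, and strength 1 otherwise. Its logarithm is a separable quadratic. The product is the likelihood ratio of the two experiments, and $\theta=0$ when $Q>C_0\rho$. Hence
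$$E\mu(x)=1,\qquad|E\,\theta\mu(x)-g(x)|\le\epsilon/4.$$

On $U$, each factor and its derivative are bounded by an absolute constant. Since $B/\epsilon\le e^\rho$, both $\mu$ and $\theta\mu$ are bounded by $e^{C\rho}$ and are $e^{C\rho}$-Lipschitz in the maximum norm. Apply Hoeffding's inequality on a net of $e^{O(\rho n)}$ points. It shows that, for some $M\le ne^{O(\rho)}$ sampled rules, both empirical means are uniformly within $\epsilon/8$ of their expectations. Their quotient is a $B$-bounded Gaussian system within $\epsilon$ of $g$. Q.E.D.

*Proof of c):* For $|t|\le1$, the number $\zeta=e^{t/4}-1$ satisfies $|\zeta|<0.3$, and $e^{\mathrm i\lambda t}=(1+\zeta)^{4\mathrm i\lambda}$. For $\lambda\le L$, this function of $\zeta$ is bounded by $e^{2\pi L}$ on the unit disk. Its Taylor polynomial of degree $\lceil7L\rceil$ therefore has error at most $\epsilon/4$ for $|\zeta|<0.3$. Thus $\cos(\lambda t+\phi)$ is within $\epsilon/4$ of a combination of the functions $e^{st/4}$, $0\le s\le\lceil7L\rceil$, whose real coefficients are at most $e^{O(L)}$ in modulus.

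Sample (4) as in Appendix A, drop the terms with $\lambda>L$, and make this replacement in the others. We obtain a sum $S(x)=\sum_j\alpha_je^{v_j\cdot x}$ of $O(n\epsilon^{-3}\log(1/\epsilon))$ nonzero terms such that, on $U$,
$$|S-g|\le3\epsilon/4,\qquad\sum_j|\alpha_j|e^{v_j\cdot x}\le e^{O(L)}.$$

Take one rule with strength 1 and consequent 0. For each $j$, take a rule with strength $|\alpha_j|e^{v_j\cdot x}/B$ and consequent $B\operatorname{sign}\alpha_j$. This Gaussian system equals $S/(1+\delta)$, where $0\le\delta(x)\le e^{O(L)}/B$. It is within $\epsilon$ of $g$ when $B\ge e^{C/\epsilon}$ and $C$ is large. Q.E.D.
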